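# How many equilibria does deferred acceptance with short lists have?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the game in which each doctor chooses $K$ hospitals to list in deferred acceptance, in the balanced two-tier large market model of Beyhaghi, Saban and Tardos. Their first main theorem states that this game has a unique symmetric equilibrium. We show that this is false already for $K=4$, and we determine how far uniqueness can be recovered for long lists. Fix the relative value $v>1$ of a high hospital and the relative size $r$ of the low tier. If $v<1+2er$, the symmetric equilibrium is unique for all large $K$. If $v>1+2er$, there are exactly three symmetric equilibria for a set of list lengths of density $(w-1)/(w+1)$, where $we^w=(v-1)/(2r)$. For fixed $r$, the maximum over $v$ of the number of pure symmetric equilibria is $(4/3+o(1))\sqrt K$. The markets that attain this bound have $v$ very close to 1.

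## 1 Introduction

Clearinghouses based on deferred acceptance [6] often limit the number of positions that an applicant may list. The applicant must then divide her list between desirable positions and attainable ones, and the best division depends on what the other applicants do. A designer who wants to predict the effect of a longer list therefore needs to know whether the market determines the applicants' behavior.

Beyhaghi, Saban and Tardos [3] introduced a simple model for such questions. Doctors and hospitals are each divided into a high tier and a low tier, and the low tiers are $r$ times as large as the high ones. A high hospital is worth $v>1$, a low one is worth 1, and every doctor lists $K$ hospitals. Theorem 3.1 of [3] states that a symmetric equilibrium exists, that it mixes between at most two consecutive divisions of the list, and that it is unique.

Uniqueness is plausible, because a tier becomes harder to enter as more doctors apply to it. There is, however, a force in the other direction. When other doctors move applications from the low tier to the high tier, a doctor's first few low applications become more likely to succeed. Her last low application is then needed less often, so she may want to move it too. This feedback is described in [3] as the reason for a jump observed in simulations. The goal of this paper is to show that it also creates multiple equilibria, and to determine when and how many.

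**Our Results.** All results concern symmetric equilibria of the large market model of [3], with equally many doctors and hospitals in each tier. Asymptotic statements hold $r$ fixed. We begin with two counterexamples to uniqueness, at parameter values simulated in [3] (Proposition 3.1). The existence and structure parts of their theorem are unaffected.

**A sharp threshold for uniqueness.** Our first main result, Theorem 3.2, describes all equilibria for fixed $v$ and $r$ and large $K$. Let $w$ solve $we^w=(v-1)/(2r)$. High doctors send exactly one "safe" application to the low tier, and low doctors send $2w\sqrt K+O(1)$ "reach" applications to the high tier.

If $v<1+2er$, the equilibrium is eventually unique. If $v>1+2er$, a fraction $(w-1)/(w+1)$ of all list lengths have exactly three equilibria. This fraction is about 12% for $v=10$ and $r=1$, and it tends to 1 as $v/r$ grows. In particular, uniqueness fails for every $v>1$ with suitable $r$ and $K$, and for every $r$ with suitable $v$ and $K$.

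**The number of equilibria.** Our second main result, Theorem 4.1, shows that "unique" cannot be replaced by any constant bound. The maximum over $v$ of the number of pure equilibria is $(4/3+o(1))\sqrt K$. The construction has $v$ very close to 1, and the equilibria it produces are strict.

**Sensitivity to the list length.** Based on computations, [3] suggests that for large enough $v$ an extra slot raises the high doctors' number of high applications by a positive amount that is at most one. We prove this for $v>1+1/(er)$. For $v$ close enough to 1, in contrast, some extra slot moves a constant fraction of a long list, however the equilibria are selected. Finally, for large $K$ and a suitable $v$ close to 1, the unmatched fraction is $\Omega(1/K)$ in one equilibrium and at most $e^{-(1-o(1))\sqrt K}$ in another.

**Related Literature.** The closest work is [3], from which we take the model and the best response analysis. Its large market equations are due to Arnosti [1]; see also [2]. For a single tier, these equations leave a fraction of order $e^{-\sqrt K}$ unmatched. This is the counterpart of Pittel's result [11] that lists of length of order $\log^2 n$ suffice in a random market of size $n$. A single doctor's problem is a portfolio problem of the kind studied by Chade and Smith [5]. Beyhaghi and Tardos [4] study limited interviews, and find that the size of the matching is not monotone between consecutive integer numbers of applications.

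Multiple equilibria are known in other models with limited lists. Haeringer and Klijn [8] study the game with complete information. Gimbert, Mathieu and Mauras [7] give small examples with incomplete information, based on multiple stable matchings or on an agreement to treat one of several identical schools as the safe one. Naghizadeh and Wang [10] give an example in which two student types can exchange roles, and they compute mean-field equilibria for two school tiers numerically.

In our examples the competing doctors are ex ante identical and treat the hospitals of a tier symmetrically. We know of no earlier correction of the uniqueness claim in [3], and of no earlier threshold or count for this model.

## 2 Model

Each side has a mass 1 of high agents and a mass $r>0$ of low agents, and each hospital has one position. Everyone prefers the high tier to the low tier. Preferences within a tier are independent and uniformly random. Each doctor lists $K$ hospitals, hospitals rank all doctors, and doctor-proposing deferred acceptance is run. A doctor receives $v=1+\delta$ from a high hospital, where $\delta>0$. She receives 1 from a low hospital and 0 if unmatched.

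A doctor's only decision is how many high hospitals to list. As shown in [3], and again in the proof of Lemma 2.1, her best responses are one integer or two consecutive integers. We therefore write a strategy as $X=k+x$, with $k\in\{0,\dots,K-1\}$ and $x\in[0,1]$. The doctor lists $k+1$ high hospitals with probability $x$, and $k$ otherwise. We put $\ell=K-k$ and call $[k,k+1]$ a *cell*.

**Equilibrium analysis.** Let $\varphi(s)=(1-e^{-s})/s=\int_0^1e^{-sz}dz$. We use the elementary facts
$$\varphi(s)\ge e^{-s},\qquad \frac1{1+s}\le\varphi(s)\le\frac1s,\qquad -\varphi'(s)\ge\frac{e^{-s}}2,\qquad 1-\varphi(s)=\frac s2+O(s^2).$$

Consider one tier of doctors, of mass $M$, all playing $X$. Let $\alpha$ and $\beta$ be the fractions of high and low hospitals that are not taken by doctors of a higher tier. Let $s$ and $t$ be the mean numbers of proposals that a high and a low hospital receive from the tier under consideration. In the large market model, proposals to high and low hospitals succeed independently, with probabilities
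$$p=\alpha\varphi(s),\qquad p'=\beta\varphi(t).$$
Write $q=1-p'$. The probabilities of obtaining no high hospital and of obtaining no hospital at all are
$$A=(1-p)^k(1-xp),\qquad U=(1-p)^kq^{\ell-1}\big((1-x)q+x(1-p)\big),\tag{1}$$
where $0^0=1$. Equating filled positions with matched doctors gives
$$\alpha(1-e^{-s})=M(1-A),\qquad r\beta(1-e^{-t})=M(A-U).\tag{2}$$
These are the equations of [3, Section 2], written out for both tiers and for mixed strategies.

We solve the first equation for $s$ and then the second for $t$. In each, the left side increases from 0 with positive derivative, while the right side is nonincreasing and tends to 0. So the solution is unique, and it is smooth in $X$ on each cell. Dividing the equations by $p$ and $p'$ gives
$$s=M\Big[\sum_{i=0}^{k-1}(1-p)^i+x(1-p)^k\Big],\qquad rt=M(1-p)^k\Big[(1-x)\sum_{i=0}^{\ell-1}q^i+x(1-p)\sum_{i=0}^{\ell-2}q^i\Big].\tag{3}$$

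For high doctors, $M=\alpha=\beta=1$. For low doctors, $M=r$, $\alpha=e^{-s_H}$ and $\beta=e^{-t_H}$, where the subscript $H$ marks the high doctors' quantities. Put $\gamma=U_H/r$. Adding the equations (2) for both tiers, we find that the low doctors' quantities satisfy
$$U+\gamma=\frac\alpha r e^{-s}+\beta e^{-t},\qquad\text{where } 0\le\gamma\le\frac\alpha r\ \text{ and }\ \beta\ge1-\frac\alpha r.\tag{4}$$

An *equilibrium* is a pair $(X_H,X_L)$ in which each tier best responds to its own success probabilities. It is *pure* if both entries are integers, and *strict* if both best responses are unique. High doctors are unaffected by low doctors. We can therefore speak of an equilibrium of the high doctors, and then of an equilibrium of the low doctors given $X_H$.

For either tier, define
$$R(X)=\frac{p'}p-1,\qquad D_j(X)=q^{K-j-1}R(X).$$
When the others play $X$, the quantity $D_j(X)$ is the value of $\delta$ at which a doctor is indifferent between $j$ and $j+1$ high applications. The next lemma restates the part of the analysis in [3] that we need.

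**Lemma 2.1.** *For either tier of doctors:*

1. *A non-integer $X\in(k,k+1)$ is an equilibrium if and only if $D_k(X)=\delta$.*
2. *An integer $k$ is an equilibrium if and only if $D_{k-1}(k)\le\delta\le D_k(k)$. The first inequality is omitted for $k=0$ and the second for $k=K$. Strict inequalities give a strict equilibrium.*
3. *An equilibrium exists. If $D_k(X)<\delta$ for some $X\in[k,k+1]$, then one exists in $[X,K]$.*
4. *As $X$ increases, $p$ strictly decreases and $p'$ does not decrease. Hence $R$ strictly increases.*

For high doctors, $s$ depends only on $X$. We denote it by $\sigma(X)$ and write $\varepsilon=e^{-\sigma(X)}$, which equals $A$ by (2). Throughout, we use
$$m=\sqrt K,\qquad L=\ln(1/\delta),\qquad S(y)=\tfrac14+\sqrt{y+\tfrac7{48}}.$$
Implicit constants may depend on $r$, and also on $v$ in statements that fix $v$.

**Lemma 2.2.** *For high doctors, $q\le\varepsilon/r$ and $R\le\sigma(X)\le X$. As $X\to\infty$, uniformly in $K$,*
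$$\sigma(X)=S(X)+O(1/X),\qquad R=(1+o(1))\sqrt X.$$
*If in addition $X\le K-1$, then $\ln(1/q)=\sigma(X)+\ln(2r)+O(\varepsilon)$.*

Both lemmas are proved in Appendix A.

## 3 Uniqueness and Multiplicity of Equilibrium

**Proposition 3.1.** *Let $r=1$. If $K=4$ and $v=1.01$, then $X_H=1$ and $X_H=2$ are both strict equilibria of the high doctors. If $K=6$ and $v=1.001$, then $X_H=2$ and $X_H=3$ are both strict equilibria of the high doctors. Each extends to an equilibrium of the market.*

*Proof.* For a pure strategy $k$, equations (3) read
$$s=\sum_{i=0}^{k-1}(1-\varphi(s))^i,\qquad t=\varepsilon\sum_{i=0}^{K-k-1}(1-\varphi(t))^i.$$
In each, the left side is smaller than the right side exactly below the root. Evaluating at the endpoints verifies the following brackets.

| $k$ | $s$ | $p$ | $\varepsilon$ |
|---|---|---|---|
| 1 | 1 | (.6321, .6322) | (.3678, .3679) |
| 2 | (1.477, 1.478) | (.522, .523) | (.2275, .2285) |
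| 3 | (1.83, 1.84) | (.457, .459) | (.158, .161) |

| $K$ | $k$ | $t$ | $q$ | $D_{k-1}(k)$ | $D_k(k)$ |
|---|---|---|---|---|---|
| 4 | 1 | (.45, .46) | (.194, .199) | < .0022 | > .01004 |
| 4 | 2 | (.25, .26) | (.115, .1195) | < .00994 | > .078 |
| 6 | 2 | (.255, .26) | (.117, .1195) | < .00015 | > .00109 |
| 6 | 3 | (.17, .18) | (.080, .085) | < .00063 | > .0063 |

Now apply Lemma 2.1(2) to the high doctors and Lemma 2.1(3) to the low doctors. ∎

**Remark.** The uniqueness claim in [3] rests on the assertion that a function $g$ is decreasing, which is deduced from the monotonicity of $p$ and $p'$. In our notation, $g(X)=\delta p-q^{\ell-1}(p'-p)$. The deduction fails because $q^{\ell-1}$ falls as $p'$ rises. In the first example, $g$ is negative at $X=1$ and positive just below $X=2$.

These examples have nearly identical tiers. Our first main result shows that multiplicity also occurs when the tiers are far apart. By the *density* of a set of list lengths we mean its natural density.

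**Theorem 3.2.** *Fix $v>1$ and $r>0$, and let $w>0$ solve $we^w=(v-1)/(2r)$. For all large $K$, every equilibrium has $X_H=K-1$ and $X_L=2w\sqrt K+O(1)$. Moreover:*

1. *If $v<1+2er$, the equilibrium is unique for all large $K$.*
2. *If $v\ge1+2er$, the set of $K$ with exactly three equilibria, two strict and one mixed, has density $\frac{w-1}{w+1}$. The set of $K$ with a unique equilibrium has density $\frac2{w+1}$.*

We use one lemma for each tier of doctors. Their full proofs are in Appendix B.

**Lemma 3.3.** *Fix $v$ and $r$. For all large $K$, the only equilibrium of the high doctors is $X_H=K-1$, and it is strict.*

**Lemma 3.4.** *Fix $v$ and $r$, and let $X_H=K-1$. There are constants $0<c<2w<C$ such that, for large $K$, every equilibrium of the low doctors lies in $[cm,Cm]$. On each cell meeting this interval, $D_k$ is positive and, with $u=X/m$,*
$$\ln D_k(X)=\ln(ru)+\frac u2+\frac{u^2/8+u/2+1/4-x}m+O(m^{-2}),\tag{5}$$
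$$\frac{d}{dX}\ln D_k(X)=\frac1X-\frac1{2m}+O(m^{-2}).\tag{6}$$

Equation (6) shows the two forces from the introduction. When all low doctors move one application upward, the benefit of a reach application falls by a fraction of about $1/X$. The cost of giving up the last low application falls by a fraction of about $1/(2m)$. The second effect dominates when $X>2m$, which corresponds to $w>1$.

*Proof of Theorem 3.2.* By Lemma 3.3 it suffices to consider the low doctors. Since $D_{k-1}(k)=qD_k(k)$, the indifference value jumps upward at each integer. By (5), it does so by a factor $1+O(1/m)$. Thus every equilibrium satisfies $\ln D_k(X)=\ln\delta+O(1/m)$, where $k=\lfloor X\rfloor$.

The function $\ln(ru)+u/2$ has derivative at least $1/2$ and equals $\ln\delta$ at $u=2w$. Hence every equilibrium has $X=2wm+O(1)$. Put
$$\theta=\frac{w+1}{2w},\qquad Z=2wm-\frac{w^2/2+w+1/4}\theta.$$
On the cells within any fixed distance of $2wm$, equations (5) and (6) give
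$$m\ln\frac{D_k(X)}\delta=\theta(X-Z)-x+O(1/m),\qquad \frac d{dX}\ln D_k(X)=\frac{1-w}{2wm}+O(m^{-2}).\tag{7}$$

If $v<1+2er$, then $w<1$. The indifference value strictly increases within each of these cells and jumps upward between them. Lemma 2.1 gives exactly one equilibrium.

Now let $w\ge1$. The interval $I=(Z,Z+1/\theta)$ has length in $[1,2)$. Call $K$ *regular* if both endpoints of $I$ are at distance at least $m^{-1/2}$ from the integers. For every $a\ne0$, the sequence $(a\sqrt K)_{K\ge1}$ is uniformly distributed modulo 1, by Fejér's theorem [9, Chapter 1]. So $Z$ is uniformly distributed modulo 1, and the regular $K$ have density one.

For large regular $K$, (7) shows that $D_k(k)-\delta$ has the sign of $k-Z$. It also shows that $D_{k-1}(k)-\delta$ has the sign of $k-Z-1/\theta$. So the pure equilibria are exactly the integers in $I$, and they are strict.

If $w=1$, then $I$ contains one integer. The first expression in (7) equals $k-Z+O(1/m)\ne0$, so there is no mixed equilibrium.

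If $w>1$, each $D_k$ is strictly decreasing. The interior of a cell then contains one equilibrium if both endpoints of the cell lie in $I$, and none otherwise. So there are three equilibria when $I$ contains two integers, and one otherwise. The first case occurs when the fractional part of $Z$ exceeds $2-1/\theta$. This event has density $1/\theta-1=(w-1)/(w+1)$. ∎

## 4 Number of Equilibria

We now let $v$ depend on $K$, and ask how many equilibria one market can have.

**Theorem 4.1.** *Fix $r>0$. As $K\to\infty$, the maximum over $v>1$ of the number of pure equilibria $(X_H,X_L)$ is*
$$\Big(\frac43+o(1)\Big)\sqrt K.$$
*There is a value $v=1+e^{-\Theta(K^{3/2})}$ with $(4/3-o(1))\sqrt K$ strict equilibria.*

We again treat the two tiers separately. Full proofs of the lemmas are in Appendix C.

**Lemma 4.2.** *Uniformly in $v$, the high doctors have at most $(4/3+o(1))m$ pure equilibria. For some $v=1+e^{-\Theta(K^{3/2})}$, they have $(4/3-o(1))m$ strict equilibria of the form $K/3+O(m)$.*

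*Proof sketch.* If everyone lists $k$ high hospitals, a safe application fails with probability about $e^{-\sqrt k}$. So $k$ is an equilibrium roughly when $(K-k)\sqrt k$ lies between $L$ and $L+\sqrt k$. This function has its maximum at $k=K/3$. It stays within $\sqrt k$ of that maximum for about $\frac43\sqrt K$ consecutive integers. ∎

**Lemma 4.3.** *For large $K$, the following hold uniformly in $v$.*

1. *If $X_H\le K-5$ is a pure equilibrium of the high doctors, then $\delta,\gamma\le e^{-3m}$.*
2. *For any $X_H$ with $\delta,\gamma\le e^{-3m}$, the low doctors have at most one pure equilibrium. If also $\alpha\le1/(5K)$, then $X_L=0$ is a strict equilibrium.*
3. *If $X_H\ge K-4$, the low doctors have $o(m)$ pure equilibria.*

*Proof of Theorem 4.1.* By Lemma 4.3, each pure equilibrium $X_H\le K-5$ has at most one pure extension. The five remaining integer values of $X_H$ have $o(m)$ pure extensions in total. Lemma 4.2 now gives the upper bound.

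The strict equilibria in Lemma 4.2 have $X_H\le K-5$ and $\alpha=e^{-\Theta(m)}\le1/(5K)$. By Lemma 4.3, each extends to a strict equilibrium $(X_H,0)$. ∎

## 5 Properties of Equilibria

The results of this section are proved in Appendix D.

**Effect on Equilibrium Strategies.** We first confirm the behavior that [3] observed numerically for large $v$.

**Proposition 5.1.** *Let $v>1+1/(er)$. For every $K\ge1$, the high doctors have a unique equilibrium $X_H(K)$. It lies in $[K-1,K]$, and*
$$X_H(K)<X_H(K+1)\le X_H(K)+1.$$

For $r=1$ and $v=1.001$, [3] reports that the number of safe applications falls from four to three when $K$ goes from 5 to 6. By Proposition 3.1, keeping four safe applications is also an equilibrium at $K=6$. That drop therefore depends on which equilibrium is selected. For $v$ closer to 1, much larger drops occur under every selection.

**Proposition 5.2.** *Fix $r$, and let $v>1$ be sufficiently close to 1. Choose any equilibrium $X_H(K)$ of the high doctors for each $K$. Then there is a $K\ge\frac12\big(\ln\frac1{v-1}\big)^{2/3}$ with*
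$$X_H(K)-X_H(K-1)\ge K/30.$$

At this step, one extra slot reduces the expected number of safe applications by at least $K/30-1$.

**Effect on the Size of the Matching.** Different equilibria of one market can leave very different numbers of doctors unmatched.

**Proposition 5.3.** *Fix $r$. For every large $K$, there is a value $v=1+e^{-(1+o(1))K\ln K}$ with the following property. One equilibrium leaves a mass of at least $1/(10K)$ of doctors unmatched, and another leaves a mass of at most $e^{-(1-o(1))\sqrt K}$ unmatched.*

In the first equilibrium, high doctors list only about $\ln^2K$ high hospitals. Their caution congests the low tier, and that congestion makes the caution a best response.

## 6 Conclusion

In the two-tier large market model, the primitives need not determine how doctors apply. For fixed $v$ and $r$, the threshold for eventual uniqueness is $v=1+2er$. When $v$ varies, the largest number of pure symmetric equilibria is asymptotic to $\frac43\sqrt K$.

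Several questions remain. Our upper bound does not count mixed equilibria. At $v=1+2er$, we prove uniqueness only for a set of list lengths of density one. We also do not know how the number of equilibria grows with the number of tiers, or how large a finite market must be to show the same behavior.

# Appendix

## A Proofs for Section 2

**Proof of Lemma 2.1.** A doctor who lists $j$ high hospitals receives
$$f(j)=v-\delta(1-p)^j-(1-p)^jq^{K-j}.$$
Therefore
$$f(j+1)-f(j)=p(1-p)^j(\delta-D_j).$$

The case $p=1$ occurs only for high doctors at $X=0$. There $D_0<0$, so $X=0$ is not an equilibrium, in agreement with part 2.

Suppose $0<p<1$. If $R\le0$, then $f$ is strictly increasing. If $R>0$, then $D_j=qD_{j+1}$ with $q<1$. So $\delta-D_j$ is nonincreasing in $j$ and vanishes at most once. In both cases the best responses are one integer or two consecutive integers, and parts 1 and 2 follow.

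For part 3, start at a point with $D_k(X)<\delta$ and move to the right. Either the indifference value reaches $\delta$ in a cell, or it jumps to at least $\delta$ at an integer, or we arrive at $K$ with $D_{K-1}(K)<\delta$. Each case gives an equilibrium. For existence, apply this argument from $X=0$ if $D_0(0)<\delta$. Otherwise 0 is an equilibrium.

For part 4, note that $1-A$ strictly increases with $X$ for fixed $p\in(0,1)$. By (2), $s$ strictly increases, so $p$ and $A$ strictly decrease. Next,
$$A-U=A\Big[1-q^{\ell-1}\Big(1-p'\,\frac{1-x}{1-xp}\Big)\Big].$$
The ratio $(1-x)/(1-xp)$ is nonincreasing in $x$ and nondecreasing in $p$. Thus, for fixed $t$, the right side of the second equation in (2) does not increase along a cell. Hence $t$ does not increase and $p'$ does not decrease. ∎

**Claim A.1.** *Suppose that $z\to\infty$, that $\rho=1/z+O(z^{-4})$, and that $z=-y\ln(1-\rho)+O(z^{-2})$. Then $z=S(y)+O(z^{-2})$.*

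*Proof.* We have $-1/\ln(1-\rho)=1/\rho-1/2-\rho/12+O(\rho^2)$. Hence $y=z^2-z/2-1/12+O(1/z)$. Equivalently, $(z-1/4)^2=y+7/48+O(1/z)$. Take square roots. ∎

**Proof of Lemma 2.2.** By (2), $q=1-\varphi(t)\le1-e^{-t}=(\varepsilon-U)/r$. Also $R\le1/p-1\le\sigma$, and $\sigma\le X$ by (3).

As $X\to\infty$ we have $\sigma\to\infty$. Otherwise $p$ would be bounded below, and (1) would give $A\to0$, contradicting $A=e^{-\sigma}$. Thus $p=1/\sigma+O(e^{-\sigma})$. Taking logarithms in $A=e^{-\sigma}$ gives $\sigma=-X\ln(1-p)+O(p^2)$, so Claim A.1 yields the estimate for $\sigma$. The estimate for $R$ follows because $p'\to1$.

If $X\le K-1$, every doctor lists a low hospital, so $U\le\varepsilon q$. Then $1-e^{-t}=(\varepsilon/r)(1+O(\varepsilon))$. Consequently $q=t/2+O(t^2)=\frac{\varepsilon}{2r}(1+O(\varepsilon))$. ∎

## B Proofs on Uniqueness and Multiplicity

**Proof of Lemma 3.3.** For $k\le K-2$ and $X\in[k,k+1]$, Lemma 2.2 gives
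$$D_k(X)\le\sigma e^{-\sigma}/r.\tag{8}$$
Choose $\sigma_0$ so that the right side is below $\delta$ whenever $\sigma\ge\sigma_0$. If $\sigma(X)<\sigma_0$, then $k$ is bounded. In that case, for large $K$,
$$D_k(X)\le\frac{p'(1-p')^{\ell-1}}p\le\frac{1+\sigma_0}{K-k}<\delta.$$
So $D_k<\delta$ on every cell except the last. On the last cell, $D_{K-1}=R\to\infty$ by Lemma 2.2. Apply Lemma 2.1. ∎

We next give a rough estimate that holds for every strategy of the low doctors.

**Claim B.1.** *Let $X_H\ge K-4$. Then $\alpha=\Theta(e^{-m})$. Uniformly over all strategies $X=k+x$ of the low doctors,*
$$s=rX(1-O(K\alpha)),\qquad t=\sqrt\ell+O(1),\qquad \frac{q^{\ell-1}p'}p=\Theta\Big(\frac{(1+X)e^{m-\sqrt\ell}}{\sqrt\ell}\Big).$$

*Proof.* Lemma 2.2 gives the estimate for $\alpha$. Since $p\le\alpha$, we have $(1-p)^K=1-O(K\alpha)$. Equation (3) then gives the estimate for $s$, and hence $1/p=\Theta((1+X)e^m)$. From (1) and (3) we also obtain
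$$\tfrac12q^\ell\le U\le q^{\ell-1},\qquad t\le\ell,\qquad t\ge\tfrac12\ \text{ if }\ell\ge2.$$

Let $B$ be a large constant. The implicit constants in the next two paragraphs do not depend on $B$.

If $\sqrt\ell<B$, then $t\le B^2$. Suppose that $\sqrt\ell\ge B$ and $t\ge\sqrt\ell+B+1$. Then $q\ge1-1/t\ge e^{-1/(t-1)}$, so
$$U\ge\tfrac12e^{-\ell/(\sqrt\ell+B)}\ge\tfrac12e^{B/2-\sqrt\ell}.$$
But (4) gives $U\le\alpha/r+e^{-t}=O(e^{-\sqrt\ell})$, a contradiction.

Suppose instead that $t\le\sqrt\ell-B$. Then $p'\ge\beta/\sqrt\ell$, so $U\le e^{-\beta(\ell-1)/\sqrt\ell}=O(e^{-\sqrt\ell})$. Also $\gamma=O(e^{-\sqrt\ell})$. But (4) gives $U+\gamma\ge\beta e^{B-\sqrt\ell}$, again a contradiction.

Therefore $t=\sqrt\ell+O(1)$. It follows that $p'=\Theta(\ell^{-1/2})$ and $p'=\ell^{-1/2}+O(1/\ell)$. For $\ell\ge2$, the bound $t\ge1/2$ keeps $q$ away from zero, so $(\ell-1)\ln q=-\sqrt\ell+O(1)$. Thus $q^{\ell-1}=\Theta(e^{-\sqrt\ell})$, which also holds for $\ell=1$. Multiplying the estimates for $q^{\ell-1}$, $p'$ and $1/p$ completes the proof. ∎

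**Proof of Lemma 3.4.**

*Location of the equilibria.* We have $D_k=q^{\ell-1}p'/p-q^{\ell-1}$. If $X\le cm$ with $c\le1$, then $m-\sqrt\ell\le1$, and Claim B.1 gives $D_k\le O(c)+o(1)$. If $X\ge Cm$, it gives $D_k\ge\Omega(C)-1$. Choose $c$ small and $C$ large, so that $D_k<\delta$ in the first range and $D_k>\delta$ in the second. By Lemma 2.1, all equilibria lie in $[cm,Cm]$.

*Proof of (5).* We work on the cells meeting $[cm,Cm]$. Let $\eta$ denote any quantity that is $O(e^{-c'm})$ for some constant $c'>0$. Claim B.1 gives
$$s=rX+\eta,\qquad e^{-s}=\eta,\qquad t=m+O(1),\qquad e^{-t}=\Theta(\alpha).$$
Since $X_H=K-1$, we have $\gamma=\alpha q_H/r\le(\alpha/r)^2$. Using (4), we obtain
$$p=(1+\eta)\frac\alpha{rX},\qquad p'=\frac{1+\eta}t,\qquad U=(1+\eta)e^{-t}.\tag{9}$$
In particular $p/p'=\eta$, so $D_k>0$.

The last factor of $U$ in (1) is $1-(1-x)p'-xp$. Its logarithm is $(1-x)\ln q+O(m^{-2})$. Hence
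$$-t=(K-X)\ln q+O(m^{-2}).\tag{10}$$
Claim A.1 gives $t=S(K-X)+O(m^{-2})$, and Lemma 2.2 gives $\ln(1/\alpha)=S(K-1)+O(m^{-2})$. Since $\ell-1=(K-X)-(1-x)$, equations (9) and (10) yield
$$\ln D_k=S(K-1)-S(K-X)+\ln\frac{rX}t+\frac{1-x}m+O(m^{-2}).$$
With $X=um$, Taylor expansion gives
$$S(K-1)-S(K-X)=\frac u2+\frac{u^2/8-1/2}m+O(m^{-2}),$$
$$\ln\frac{rX}t=\ln(ru)+\frac{u/2-1/4}m+O(m^{-2}).$$
Substituting these proves (5).

*Proof of (6).* We differentiate the exact equations. A dot denotes the derivative in $x$ within a cell. By (3), $\dot s=r(1-p)^k+O(K^2|\dot p|)$. Also $|\dot p|\le\alpha|\dot s|$. So $\dot s=r+\eta$, and
$$\frac{\dot p}p=\Big(-\frac1s+\frac1{e^s-1}\Big)\dot s=-\frac1X+\eta.$$
Next, $\dot q=-\beta\varphi'(t)\dot t=(1+\eta)\dot t/t^2$. Therefore $(\ell-1)\dot q/q=(1+O(1/m))\dot t$.

Differentiating (1) and (4), respectively, gives
$$\frac{\dot U}U=(1+O(1/m))\,\dot t+\frac1m+O(m^{-2}),\qquad \frac{\dot U}U=-(1+\eta)\,\dot t+\eta.$$
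Hence $\dot t=-1/(2m)+O(m^{-2})$, and $\dot q=O(m^{-3})$. Finally,
$$\frac{\dot D_k}{D_k}=(\ell-1)\frac{\dot q}q-\frac{\dot q+\dot p}{p'-p}-\frac{\dot p}p=-\frac1{2m}+\frac1X+O(m^{-2}).\qquad∎$$

## C Proofs on the Number of Equilibria

**Proof of Lemma 4.2.** We may ignore $k=K$ and all $k<K^{1/4}$, as these are $o(m)$ values. For any other pure strategy $k$, put
$$\Lambda_k=\ln(1/q),\qquad \Phi_k=-\ln D_{k-1}(k)=(K-k)\Lambda_k-\ln R.$$
These quantities do not depend on $v$. By Lemma 2.1, $k$ is an equilibrium if and only if
$$L\le\Phi_k\le L+\Lambda_k,\tag{11}$$
and strict inequalities give a strict equilibrium. Lemma 2.2 gives $\Lambda_k=\sqrt k+O(1)\le2m$ and
$$\Phi_k=(K-k)\big(S(k)+\ln(2r)\big)-\tfrac12\ln k+O(K/k).\tag{12}$$
Fix a large constant $C$.

*Away from $K/3$.* By (12),
$$\Phi_{k+1}-\Phi_k=\frac{K-3k}{2\sqrt k}+O(K/k).$$
Suppose $|k-K/3|>Cm$. The main term then has absolute value at least $3C/2$. The ratio of the error to the main term is $O\big(K/(\sqrt k\,|K-3k|)\big)$. This ratio is $o(1)$ for $k<K/6$ and $O(1/C)$ for $k\ge K/6$.

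So on each side of $K/3$, the sequence $\Phi_k$ is monotone with steps of size at least $C$. By (11), each side contains at most $1+2m/C$ equilibria.

*Near $K/3$.* Write $k=K/3+ym$ with $|y|\le C$. Put $\mu=\sqrt{K/3}$ and $b=1/4+\ln(2r)$. By (12),
$$\Phi_k=(K-k)\sqrt k+b(K-k)+\frac{7(K-k)}{96\sqrt k}+O(\ln K).$$
At $k=K/3$, the first term has derivative zero and second derivative $-3/(2\mu)$. So it equals a constant minus $\frac94\mu y^2$, up to an error of $O(1)$. The second term equals a constant minus $\sqrt3\,b\mu y$. The third term varies by $O(1)$. Completing the square gives
$$\Phi_k=B_K-\tfrac94\mu(y-y_0)^2+O(\ln K),\qquad \Lambda_k=\mu+O(1).$$
Here $y_0=-2\sqrt3\,b/9$, and $B_K=\Theta(K^{3/2})$ does not depend on $k$.

Let $a=(B_K-L)/\mu$. Condition (11) implies
$$a-1-o(1)\le\tfrac94(y-y_0)^2\le a+o(1).$$
For every $a$, these inequalities define at most two intervals. Their total length is at most $4/3+o(1)$, by subadditivity of the square root. They therefore contain at most $(4/3+o(1))m$ values of $k$.

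In total there are at most $(4/3+4/C+o(1))m$ pure equilibria. Since $C$ is arbitrary, the upper bound follows.

For the lower bound, take $C>|y_0|+1$ and choose $v$ so that $L=B_K-\mu$. Both inequalities in (11) are strict whenever $\frac94(y-y_0)^2$ lies in $[K^{-1/4},\,1-K^{-1/4}]$. This holds for $(4/3-o(1))m$ values of $k$. ∎

**Proof of Lemma 4.3.**

*Part 1.* Let $h=X_H$ and $Q=q_H^{K-h-1}$. The equilibrium condition gives $\delta\le QR_H$, so $R_H>0$ and $\delta\le KQ$. Also $\gamma\le Q/r$. It therefore suffices to show that $Q\le e^{-3.5m}$.

By Lemma 2.2, there is a constant $h_0\ge1$ such that $q_H\le e^{-0.9\sqrt h}$ for $h\ge h_0$. The function $(K-h-1)\sqrt h$ is concave on $[h_0,K-5]$, and it is at least $4\sqrt{K-5}$ at both endpoints. This proves the bound for $h\ge h_0$.

If $h<h_0$, then $R_H>0$ implies $q_H<1-p_H\le1-1/(1+h_0)$. In that case $Q=e^{-\Omega(K)}$.

*Part 2.* We first show that every strategy of the low doctors has
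$$U\ge e^{-1.1m}.\tag{13}$$
There are three cases.

- If $p\ge1/m$, then $\alpha\ge1/m$ and $s\le m$. By (4), $U+\gamma\ge e^{-m}/(rm)$.
- If $p'\ge1/m$, then $\beta\ge1/m$ and $t\le m$. By (4), $U+\gamma\ge e^{-m}/m$.
- Otherwise, $U\ge(1-1/m)^K\ge e^{-m-2}$.

Since $\gamma\le e^{-3m}$, each case gives (13).

Suppose that $j<k$ are both pure equilibria, and mark their quantities with subscripts. The first equation of (2) gives
$$\frac\alpha r\big(e^{-s_j}-e^{-s_k}\big)=(1-p_j)^j-(1-p_k)^k.$$
Since $-\varphi'(s)\ge e^{-s}/2$, the left side is at most $(2/r)(p_j-p_k)$. The right side is at least
$$(1-p_k)^j-K(p_j-p_k)-(1-p_k)^{j+1}\ \ge\ p_kU_k-K(p_j-p_k).$$
Thus $p_j/p_k-1\ge U_k/(K+2/r)$.

Because $j<K$ is an equilibrium, $R(j)>0$. Lemma 2.1(4) then gives $p'_k\ge p'_j>p_j$, so $R(k)>p_j/p_k-1$. Also $q_k^{K-k}\ge U_k$. By (13),
$$D_{k-1}(k)\ge\frac{U_k^2}{K+2/r}>e^{-3m}\ge\delta.$$
This contradicts the assumption that $k$ is an equilibrium.

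If $\alpha\le1/(5K)$, then at $X=0$ we have $p=\alpha$ and $p'\ge\beta/(1+K)\ge2\alpha$. Hence $D_0(0)\ge q^{K-1}\ge U>\delta$, and 0 is a strict equilibrium.

*Part 3.* It suffices to consider pure strategies with $K^{1/4}\le k\le K-K^{1/4}$. Put $Y=q^\ell$. By Claim B.1, $t=\sqrt\ell+O(1)$ and $p'=1/t+O(e^{-t})$. Therefore
$$\ln Y=-\frac\ell t-\frac\ell{2t^2}+o(1)=t-2\sqrt\ell-\frac12+o(1).$$
Moreover $s\to\infty$, $\alpha=O(e^{-t})$, and $U=(1+o(1))Y$. So (4) gives $Y+\gamma=(1+o(1))e^{-t}$. Multiplying the two estimates,
$$Y(Y+\gamma)=(1+o(1))\,e^{-2\sqrt{K-k}-1/2}.\tag{14}$$

If $j<k$ are equilibria in this range, then $Y_kR(k)\le\delta\le Y_jR(j)/q_j$. We have $R(k)>R(j)>0$ and $q_j=1-o(1)$, so $Y_k\le(1+o(1))Y_j$. The value of $\gamma$ is the same for both strategies. Hence (14) gives $\sqrt{K-j}-\sqrt{K-k}=o(1)$, and so $k-j=o(m)$. None of these error terms depends on $v$. ∎

## D Proofs on Properties of Equilibria

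**Proof of Proposition 5.1.** By (8), $D_k\le1/(er)<\delta$ on every cell with $k\le K-2$. On the last cell, $D_{K-1}=R$ is continuous and strictly increasing. So there is a unique equilibrium $K-1+x_K$. Here $x_K$ is the least $x\in[0,1]$ with $R\ge\delta$, or $x_K=1$ if there is no such $x$.

Fix $x$ and let $X=K-1+x$. Both $p$ and $\varepsilon$ decrease with $K$. By (3), $rt=\varepsilon(1-x)/(1-xp)$, so $t$ does not increase with $K$. Thus $R$ increases with $K$, and $x_{K+1}\le x_K$. This gives $X_H(K+1)\le X_H(K)+1$.

Finally, $X_H(K)\le K\le X_H(K+1)$. Suppose both are equalities. The two markets then have the same $p=\varphi(\sigma(K))$. With $K$ slots we have $p'=1$, so equilibrium requires $\delta\ge1/p-1$. With $K+1$ slots we have $p'<1$, so equilibrium requires $\delta<1/p-1$. This is a contradiction. ∎

**Claim D.1.** *There is a constant $X_0\ge1$, depending only on $r$, with the following property. If $\delta<1$, then every equilibrium $X\ge X_0$ of the high doctors satisfies $\gamma\le\delta/r$ and*
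$$0.9\,(K-X-2)\sqrt X\le L\le1.1\,K\sqrt X.\tag{15}$$

*Proof.* By Lemma 2.2, choose $X_0$ so that $R\ge1$ for all $X\ge X_0$. Choose it also so that $R\le1/q$ and $0.9\sqrt X\le\ln(1/q)\le1.1\sqrt X$ whenever $X_0\le X\le K-1$.

An equilibrium $X\ge X_0$ satisfies
$$\delta\ge q^{K-\lceil X\rceil}R\ge q^{K-\lceil X\rceil}\ge U.$$
Hence $\gamma\le\delta/r$. Since $\delta<1$, it also follows that $X\le K-1$, and the upper bound in (15) follows.

Equilibrium also gives $\delta\le q^{K-\lfloor X\rfloor-1}R\le q^{K-X-2}$. This gives the lower bound in (15) when $K-X-2\ge0$. Otherwise that bound is trivial, because $L>0$. ∎

**Proof of Proposition 5.2.** Let $K_1$ be the first $K$ with $X_H(K)\ge X_0$. Let $K_2\ge K_1$ be the first $K$ with $X_H(K)\ge\max(X_0,K/2)$. Both exist by Lemma 3.3. By (15), $K_1\ge(L/1.1)^{2/3}$, so both are large when $v$ is close to 1.

If $X_H(K_2-1)\le K_2/4$, the jump at $K_2$ is at least $K_2/4$, and we are done.

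Otherwise, minimality of $K_2$ gives $K_2/4<X_H(K_2-1)<K_2/2$. The lower bound in (15), applied at $K_2-1$, gives $L\ge0.22\,K_2^{3/2}$. The upper bound, applied at $K_1$, then gives
$$X_H(K_1)\ge\Big(\frac L{1.1\,K_1}\Big)^2\ge\frac{K_1}{25}.$$
Since $X_H(K_1-1)<X_0$, the jump at $K_1$ is at least $K_1/30$. ∎

**Proof of Proposition 5.3.** Let $h$ be the least integer with $e^{-\sigma(h)}\le1/(5K)$. By Lemma 2.2, $h=(1+o(1))\ln^2K$ and $\sigma(h)-\sigma(h-1)\to0$. Hence $e^{-\sigma(h)}\ge1/(10K)$.

Set $\delta=D_h(h)$, computed for the high doctors. Then $h$ is an equilibrium of the high doctors, and $L=(1+o(1))K\ln K$ by Lemma 2.2. By Lemma 4.3, $(h,0)$ is an equilibrium of the market. It leaves a mass $e^{-\sigma(h)}\ge1/(10K)$ of high hospitals empty. At least that mass of doctors is therefore unmatched.

At $k=\lfloor K/2\rfloor$ we have $D_k(k)=e^{-\Theta(K^{3/2})}<\delta$. By Lemma 2.1(3), the high doctors have another equilibrium $X_H\ge k$. Claim D.1 gives $\gamma\le\delta/r$ and $K-X_H=O(m\ln K)$. Consequently $\alpha=e^{-(1-o(1))m}$, and $(X_H,0)$ is an equilibrium by Lemma 4.3(2).

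Consider the low doctors in this equilibrium. If $t\ge m$, then (4) gives $U\le\alpha/r+e^{-m}$. If $t<m$, then $U=q^K\le e^{-\beta K/(1+m)}$. In both cases, the unmatched mass $r(U+\gamma)$ is at most $e^{-(1-o(1))m}$. ∎
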